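\documentclass{llncs}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[ruled]{algorithm2e}
\SetAlFnt{\small}
\SetAlCapFnt{\small}
\SetAlCapNameFnt{\small}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\e{\varepsilon}
\def\vp{\varphi}
\def\cL{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\uh}{\underline{h}}

\begin{document}
\pagestyle{headings}
\title{Primal-Dual Methods with Optimal Cubic Rate for Strongly Convex Minimization Problems with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal-Dual Methods with Optimal Cubic Rate}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of a function that is $\nu$-strongly convex in an arbitrary norm, subject to linear equalities and inequalities with matrix $A$. After $N$ products with $A$ and $A^T$, the fast primal-dual gradient method has objective error $O(\|A\|^2R^2/(\nu N^2))$ and infeasibility $O(\|A\|^2R/(\nu N^2))$, where $R$ bounds a dual solution. We give a randomized method for which $\|A\|^2/N^2$ is replaced by $w(A)^2/N^3$, where $w(A)$ is the Gaussian width of the image of the unit ball. For entropy-linear programming in $n$ variables, $w(A)^2=O(\|A\|^2\ln n)$. For equality constraints, a second, explicit method attains this rate and solves the same order of Lagrangian subproblems as the fast gradient method. A lower bound for all randomized methods shows that the smaller of the two rates is optimal up to an absolute constant.
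\end{abstract}

\section*{Introduction}
The subject of this paper is the problem
\begin{equation}
(P_1) \quad \quad \min_{x\in Q \subseteq E} \left\{ f(x) : A_1x =b_1,\ A_2x \leq b_2\right\}.
\notag
\end{equation}
Here $E$ is a finite-dimensional space with an arbitrary norm $\|\cdot\|_E$, the set $Q$ is closed and convex, and $f$ is $\nu$-strongly convex on $Q$ in this norm. We stack $A_1,A_2$ into one operator $A$ and write $R$ for a bound on the Euclidean norm of a dual solution. Entropy-linear programming (ELP), its matrix analogue with the von Neumann entropy, and the elastic net all have this form. When $A$ is large and dense, a first-order method spends most of its time on products $Ax$ and $A^T\lambda$. We ask how many products are needed.

Chernov, Dvurechensky and Gasnikov \cite{CDG} applied the Fast Gradient Method (FGM) \cite{Nes} to the dual problem and recovered a primal point by averaging. By their main theorem, objective error $\e_f$ and infeasibilities $\e_{eq},\e_{in}$ are reached in
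\begin{equation}
O\big(\sqrt{L\Theta}\big) \text{ iterations}, \qquad \Theta=\max\left\{\frac{R^2}{\e_f},\frac{R}{\e_{eq}},\frac{R}{\e_{in}}\right\},
\label{eq:old}
\end{equation}
where $L$ is of order $\|A\|^2/\nu$. An iteration costs two products and one minimization of the Lagrangian over $Q$. Later versions with adaptive steps or block minimization \cite{DGK,GDTG} have the same exponent. It cannot be improved by a bound that depends on $A$ only through $\|A\|$ and holds for all norms \cite{OX}. However, the hard instances are Euclidean and have many large singular values, so they do not show that \eqref{eq:old} is optimal for problems such as ELP.

Faster rates have recently been found in particular geometries. Karmarkar, O'Carroll and Sidford solve composite games on two Euclidean balls with $O(\|A\|_F^{2/3}\e^{-2/3})$ products \cite{KOS1}; see \cite{Liu} for quadratic problems. They solve matrix games between a simplex and a ball with $\e^{-2/3}$ products up to polylogarithmic factors \cite{KOS2}, which nearly matches the lower bounds of \cite{KS,WF}. These are the closest earlier results. Our exponent is the strongly convex counterpart of theirs, and we do not claim it as new for the Euclidean norm. Their proofs rely on the Euclidean structure or on the local norms of the entropy. In another direction, \cite{Ou,Log,MBGM} obtain the rate $N^{-3}$ for smooth minimization over an $\ell_1$ ball, with logarithmic losses unless the objective is quadratic. There the Euclidean norm that measures smoothness is known in advance. In our problem its role is played by $x\mapsto\|Ax\|_2$, which is accessible only through products.

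We make three contributions. Let $W$ be an upper bound for the Gaussian width $w(A)$ defined in \eqref{eq:w}.
\begin{enumerate}
\item For every norm, every $f$, and both kinds of constraints, an expected number
\begin{equation}
O\big(1+(W^2\Theta/\nu)^{1/3}\big)
\label{eq:new}
\end{equation}
of products suffices (Theorem \ref{Th:main}). The constant is absolute, and the method does not need to know $R$. For ELP this replaces $(L\Theta)^{1/2}$ by $(L\Theta\ln n)^{1/3}$ with no additional assumption.
\item For equality constraints, an explicit method attains \eqref{eq:new} and minimizes the Lagrangian only $O(\sqrt{L\Theta})$ times (Theorem \ref{Th:eq}). It thus lowers one of the two costs in \eqref{eq:old} and keeps the order of the other.
\item No randomized method improves on the smaller of \eqref{eq:old} and \eqref{eq:new} by more than a constant factor. For ELP our rate is optimal up to the factor $\ln n$ (Theorem \ref{Th:low}).
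\end{enumerate}
The first result concerns the number of products only. Like the center of gravity method \cite{Lev}, its algorithm performs expensive auxiliary computations, which we take to be exact and do not count. The second result has no uncounted subproblems.

\section{Preliminaries}

\subsection{Notation}
The norm dual to $\|\cdot\|_E$ is $\|\cdot\|_{E,*}$. For a linear operator $A:E\to\R^m$ and a standard Gaussian vector $g\in\R^m$ we put
\begin{equation}
\|A\|=\max_{\|x\|_E\le1}\|Ax\|_2, \qquad w(A)=\left(\E\|A^Tg\|_{E,*}^2\right)^{1/2}.
\label{eq:w}
\end{equation}
Since $\|A^Tg\|_{E,*}\ge|\la g,Ax\ra|$ for $\|x\|_E\le 1$, we have $\|A\|\le w(A)$. A \emph{product} is one evaluation of $Ax$ or of $A^T\lambda$.

A function $h:Q\to\R$ is called $\nu$-strongly convex if it is lower semicontinuous and, for all $x,y\in Q$ and $\alpha\in[0,1]$,
$$
h(\alpha x+(1-\alpha)y)\le\alpha h(x)+(1-\alpha)h(y)-\frac{\nu}{2}\alpha(1-\alpha)\|x-y\|_E^2 .
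$$
It attains its minimum $\uh$ at a unique point $x_0$, and $h(x)\ge\uh+\frac\nu2\|x-x_0\|_E^2$ on $Q$.

Let $b=(b_1,b_2)\in\R^m$ and $r(x)=(A_1x-b_1,(A_2x-b_2)_+)$. Following \cite{CDG}, we call $\hat x\in Q$ an $(\e_f,\e_{eq},\e_{in})$-solution if
\begin{equation}
|f(\hat{x}) - Opt| \leq \e_f , \quad \|A_1\hat{x}-b_1\|_2 \leq \e_{eq}, \quad \|(A_2\hat{x}-b_2)_+\|_2 \leq \e_{in},
\label{eq:sol}
\end{equation}
where $Opt$ is the optimal value of $(P_1)$.

\subsection{Dual Problem}
Let $\Lambda=\{\lambda=(\lambda^{(1)},\lambda^{(2)})\in\R^m:\lambda^{(2)}\ge0\}$. The dual problem is to minimize over $\Lambda$ the function
\begin{equation}
\vp(\lambda)=-\min_{x\in Q}\left\{f(x)+\la\lambda,Ax-b\ra\right\}.
\label{eq:inner}
\end{equation}
The minimizer $x(\lambda)$ in \eqref{eq:inner} depends only on $A^T\lambda$, and $\nabla\vp(\lambda)=b-Ax(\lambda)$ is Lipschitz with constant $\|A\|^2/\nu$ \cite{Nes}. Let $\lambda^*$ be a dual solution with $\|\lambda^*\|_2\le R$. Its optimality conditions give $r(x(\lambda^*))=0$ and $Opt=-\vp(\lambda^*)$. Since $\la\lambda^*,Ax-b\ra\le R\|r(x)\|_2$, it follows that
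\begin{equation}
-R\|r(x)\|_2\le f(x)-Opt\le f(x)+\vp(\eta) \qquad \forall x\in Q,\ \eta\in\Lambda.
\label{eq:chain}
\end{equation}

For $\mu>0$ and $\lambda\in\Lambda$ let $\ell_\lambda(x)=\la\lambda,Ax-b\ra-\frac\mu2\|\lambda\|_2^2$. We use the penalized primal and dual objectives
\begin{align*}
P_\mu(x)&=f(x)+\max_{\lambda\in\Lambda}\ell_\lambda(x)=f(x)+\frac{\|r(x)\|_2^2}{2\mu},\\
D_\mu(\eta)&=\min_{x\in Q}\,(f+\ell_\eta)(x)=-\vp(\eta)-\frac\mu2\|\eta\|_2^2,
\end{align*}
and their gap $\Gamma_\mu(x,\eta)=P_\mu(x)-D_\mu(\eta)\ge0$. For $\lambda=r(q)/\mu$, the function $\ell_\lambda$ is the tangent to the penalty at $q$. The functions $t^2/2$ and $t_+^2/2$ have $1$-Lipschitz derivatives, so for this $\lambda$
\begin{equation}
(f+\ell_\lambda)(x)\le P_\mu(x)\le(f+\ell_\lambda)(x)+\frac{\|A(x-q)\|_2^2}{2\mu}.
\label{eq:smooth}
\end{equation}

\subsection{Main Assumptions}
\label{S:assum}
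\begin{enumerate}
\item The data $f$, $Q$, $b$, $\nu$ are known, and $A$ is available through products.
\item A dual solution $\lambda^*$ exists, and $\|\lambda^*\|_2\le R$. The number $R>0$ need not be known.
\item Positive bounds $L\ge\|A\|^2/\nu$ and $W\ge w(A)$ are known.
\end{enumerate}

\subsection{Examples of Problem $(P_1)$}
\label{S:ex}
The rate $W^2/(\nu N^3)$ is better than $L/N^2$ once $N>W^2/(\nu L)$.

\textbf{Entropy-linear programming.} The function $f(x)=\sum_{i=1}^nx_i\ln(x_i/\xi_i)$, where $\xi_i>0$, is $1$-strongly convex on the standard simplex in the $\ell_1$ norm. In this norm $\|A\|$ is the largest Euclidean length of a column. The union bound gives $\Pb(\|A^Tg\|_\infty^2>t\|A\|^2)\le2ne^{-t/2}$, and therefore
$$
w(A)^2\le(2\ln(2n)+2)\|A\|^2\qquad\text{for every }A.
$$
The same bound serves any objective that is strongly convex in the $\ell_1$ norm.

\textbf{Matrix entropy.} Let $E$ be the symmetric $n\times n$ matrices with the nuclear norm, and let $(AX)_j=\mathrm{tr}(M_jX)$ with symmetric $M_j$. The tail bound for Gaussian matrix series \cite{Tro} gives in the same way $w(A)^2\le(2\ln(2n)+2)\,\lambda_{\max}(\sum_jM_j^2)$.

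\textbf{Euclidean problems.} For the Euclidean norm, $w(A)$ is the Frobenius norm of $A$.

\section{Algorithms and Theoretical Analysis}
Both methods start from a Gaussian sketch of the constraints; see \cite{PW,DX} for related uses of sketches. Fix an integer $s\ge64$, draw an $s\times m$ matrix $G$ with independent standard Gaussian entries, and set
\begin{equation}
S=\frac{\sqrt\nu}{W}G,\qquad C=SA,\qquad \|x\|_C^2=\nu\|x\|_E^2+\|Cx\|_2^2 .
\label{eq:sketch}
\end{equation}
Computing $C$ takes $s$ products. The next lemma collects standard facts. Its first part is a form of the low $M^*$-estimate.

\begin{lemma}
\label{L:sketch}
The following statements hold with probability at least $1-e^{-s/32}$, $3/4$ and $1-e^{-s/2}$, respectively:
\begin{align}
&\|Ax\|_2^2\le\frac{16W^2}{\nu s}\|x\|_C^2\quad\forall x\in E,\label{eq:ev1}\\
&w(C)^2\le4\nu s,\label{eq:ev2}\\
&\|GA\|\le2\sqrt s\,\|A\|+W.\label{eq:ev3}
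\end{align}
\end{lemma}
\begin{proof}
Let $T=\{Ax:\|Ax\|_2=1,\ \|x\|_E\le\sqrt s/(4W)\}$, and let $g'\in\R^s$ be standard Gaussian. If $T\neq\emptyset$, Gordon's inequality \cite{Gor88} states that
$$
\E\min_{v\in T}\|Gv\|_2\ge\E\|g'\|_2-\E\max_{v\in T}\la g,v\ra .
$$
The right-hand side is at least $\frac34\sqrt s-\frac14\sqrt s$. The minimum is a $1$-Lipschitz function of $G$. By Gaussian concentration, with probability at least $1-e^{-s/32}$ we have $\|Gv\|_2\ge\sqrt s/4$ for all $v\in T$. On this event, if $\|Ax\|_2=1$, then one of $\nu\|x\|_E^2$ and $\|Cx\|_2^2$ is at least $\nu s/(16W^2)$. This proves \eqref{eq:ev1}.

Given $g'$, the vector $G^Tg'$ is distributed as $\|g'\|_2\,g$. Hence $\E\,w(C)^2=\nu s\,w(A)^2/W^2\le\nu s$, and Markov's inequality gives \eqref{eq:ev2}. Finally, the Chevet--Gordon inequality \cite{Gor85} gives $\E\|GA\|\le\sqrt s\|A\|+w(A)$. Since $\|GA\|$ is $\|A\|$-Lipschitz in $G$, concentration gives \eqref{eq:ev3}. \qed
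\end{proof}

\subsection{Equality and Inequality Constraints}
With equalities alone, we can add $\frac12\|S(Ax-b)\|_2^2$ to $f$. This does not change the problem and makes the objective strongly convex in $\|\cdot\|_C$, a norm in which $A$ is small by \eqref{eq:ev1}. With inequalities this fails, because the value of $Cx$ at the solution is unknown. We therefore add $\frac12\|Cx-u\|_2^2$ and average over the possible values $u$.

Fix $C$ and $\theta>0$. For a $\nu$-strongly convex $h:Q\to\R$ and $u\in\R^s$ define
$$
V_h(u)=\min_{x\in Q}\left\{h(x)+\frac12\|Cx-u\|_2^2\right\},\qquad
Z(h)=\frac1{(2\pi\theta)^{s/2}}\int_{\R^s}e^{-V_h(u)/\theta}du,
$$
and let $x_h(u)$ be the minimizer. The function in braces is $1$-strongly convex in $\|\cdot\|_C$, so
\begin{equation}
h(x)+\frac12\|Cx-u\|_2^2\ge V_h(u)+\frac12\|x-x_h(u)\|_C^2\qquad\forall x\in Q.
\label{eq:growth}
\end{equation}
In particular $x_h$ is Lipschitz. The function $V_h$ is convex and grows quadratically. Let $\Pb_h$ be the probability measure with density proportional to $e^{-V_h/\theta}$. We define the \emph{center} of $h$ as
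$$
c(h)=\E_h\,x_h(u)\in Q .
$$
The potential $Z$ is a functional analogue of the Wills functional of a convex body, for which bounds through the Gaussian width are classical \cite{Vit}.

Algorithm \ref{alg:halve} halves the gap $\Gamma_\mu$. It is patterned on accelerated level methods \cite{Lan15,Log}, with $c(h)$ in place of a prox-center or a Steiner point. Algorithm \ref{alg:main} calls it for decreasing values of $\mu$.

\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{$y\in Q$, $\eta\in\Lambda$, an integer $s\ge64$.}
Set $\mu=16W^2/(\nu s^3)$, $\Gamma=\Gamma_\mu(y,\eta)$, $\theta=\Gamma/(44s)$. If $\Gamma=0$, return $(y,\eta)$.\;
\While{true}{
Draw a new sketch \eqref{eq:sketch}. Set $y_0=y$, $\lambda_0=\eta$, $h_0=f+\ell_\eta$.\;
\For{$t=1,\dots,122s$}{
$c_t=c(h_{t-1})$, \quad $q_t=(1-\frac1s)y_{t-1}+\frac1sc_t$, \quad $\lambda_t=r(q_t)/\mu$.\;
$z_t=\arg\min_{x\in Q}\{(f+\ell_{\lambda_t})(x)+\frac s2\|x-c_t\|_C^2\}$, \quad $y'_t=(1-\frac1s)y_{t-1}+\frac1sz_t$.\;
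Let $y_t$ be whichever of $y_{t-1}$, $y'_t$ has the smaller value of $P_\mu$.\;
$h_t=\max\{h_{t-1},f+\ell_{\lambda_t}\}$.\;
If $P_\mu(y_t)-\uh_t\le\Gamma/2$, return $y_t$ and the maximizer of $D_\mu$ on $\mathrm{conv}\{\lambda_0,\dots,\lambda_t\}$.\;
}
}
\caption{$\mathrm{Halve}(y,\eta,s)$}
\label{alg:halve}
\end{algorithm}

\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{Tolerances $\tilde\e_f,\tilde\e_{eq},\tilde\e_{in}>0$.}
Set $\hat x=x(0)$, $\eta=0$.\;
\For{stages $s=64,128,256,\dots$}{
Apply $(\hat x,\eta)\leftarrow\mathrm{Halve}(\hat x,\eta,s)$, $27$ times if $s=64$ and $8$ times otherwise.\;
Return $\hat x$ if $|f(\hat x)+\vp(\eta)|\le\tilde\e_f$, $\|A_1\hat x-b_1\|_2\le\tilde\e_{eq}$, $\|(A_2\hat x-b_2)_+\|_2\le\tilde\e_{in}$.\;
}
\caption{Sketched Primal-Dual Method of Centers}
\label{alg:main}
\end{algorithm}

Step $t$ of Algorithm \ref{alg:halve} uses three products: $Aq_t$, $A^T\lambda_t$ and $Ay'_t$. Everything else, including $c_t$, $z_t$, $\uh_t$ and the returned dual point, is determined by the known data, the sketch, and the stored products.

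\begin{theorem}
\label{Th:main}
Under the assumptions of Subsection \ref{S:assum}, at the end of stage $s$ of Algorithm \ref{alg:main} we have, almost surely,
\begin{equation}
\|r(\hat x)\|_2\le\frac{48W^2R}{\nu s^3},\qquad
\max\{|f(\hat x)-Opt|,|f(\hat x)+\vp(\eta)|\}\le\frac{48W^2R^2}{\nu s^3}.
\label{eq:main}
\end{equation}
The expected number of products made up to that moment is at most $26000\,s$. In particular, every stage with $s\ge(48W^2\Theta/\nu)^{1/3}$ yields a solution in the sense of \eqref{eq:sol}, and the first such stage ends after $O(1+(W^2\Theta/\nu)^{1/3})$ products in expectation. The same bound, with $\tilde\e_f,\tilde\e_{eq},\tilde\e_{in}$ in the definition of $\Theta$, holds for the number of products before the algorithm stops.
\end{theorem}

We have not optimized the constants. The proof rests on three lemmas. Part (ii) of the first one plays the role of Gr\"unbaum's inequality \cite{Gru} for the point $x_h(u)$, whose distribution need not be log-concave.

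\begin{lemma}
\label{L:gibbs}
Let $h$ be $\nu$-strongly convex and $s\ge64$.

(i) $\ -\uh/\theta\le\ln Z(h)\le-\uh/\theta+w(C)^2/(2\nu)$.

(ii) Let $p\in E^*$ have norm $\sigma$ in the norm dual to $\|\cdot\|_C$. Then $\Pb_h(U)\ge1/4$, where
$$
U=\left\{u: V_h(u)\le\uh+2s\theta,\ \ \la p,x_h(u)-c(h)\ra\ge-2\sigma\sqrt\theta\right\}.
$$
\end{lemma}
\begin{proof}
(i) Let $x_0$ minimize $h$, let $u_0=Cx_0$, and put
$\psi(u)=\min_{x\in E}\{\frac\nu2\|x\|_E^2+\frac12\|Cx-u\|_2^2\}$. Then
$$
\uh+\psi(u-u_0)\le V_h(u)\le\uh+\frac12\|u-u_0\|_2^2 .
$$
The right inequality gives the lower bound on $Z(h)$. The function $\psi$ is even, convex, homogeneous of degree two and positive outside the origin. Its Legendre transform is $\psi^*(v)=\frac12\|v\|_2^2+\frac1{2\nu}\|C^Tv\|_{E,*}^2$. Ball's functional Santal\'o inequality (see \cite{AKM}) states that $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^s$ for every even convex $\psi$ on $\R^s$ with $0<\int e^{-\psi}<\infty$. By Jensen's inequality, with $g'$ standard Gaussian in $\R^s$,
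$$
(2\pi)^{-s/2}\int e^{-\psi^*}=\E\, e^{-\|C^Tg'\|_{E,*}^2/(2\nu)}\ge e^{-w(C)^2/(2\nu)}.
$$
Hence $(2\pi\theta)^{-s/2}\int e^{-\psi/\theta}=(2\pi)^{-s/2}\int e^{-\psi}\le e^{w(C)^2/(2\nu)}$, which gives the upper bound.

(ii) Since $V_h(u_0)=\uh$, convexity gives $\frac12(V_h(u)-\uh)\ge V_h(\frac{u+u_0}2)-\uh$. A change of variables yields
$$
\E_h\,e^{(V_h-\uh)/(2\theta)}=\frac{\int e^{-(V_h-\uh)/(2\theta)}}{\int e^{-(V_h-\uh)/\theta}}\le2^s .
$$
So the first condition in $U$ fails with probability at most $(2/e)^s$. This settles the case $p=0$.

Let $p\ne0$ and $Y=\la p,x_h(u)\ra$, so that $\E_hY=\la p,c(h)\ra$. Define
$$
V(a,u)=\inf\left\{h(x)+\tfrac12\|Cx-u\|_2^2: x\in Q,\ \la p,x\ra\ge a\right\},
$$
with $\inf\emptyset=+\infty$, and $\Psi(a)=\int e^{-V(a,u)/\theta}du\big/\int e^{-V_h(u)/\theta}du$. The function $V$ is jointly convex. Marginals of log-concave functions are log-concave \cite{Pre}, so $\ln\Psi$ is concave. If $Y\ge a$, then $V(a,u)=V_h(u)$. In all cases \eqref{eq:growth} gives $V(a,u)\ge V_h(u)+(a-Y)_+^2/(2\sigma^2)$. Therefore
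\begin{equation}
H(a):=\Pb_h(Y\ge a)\le\Psi(a)\le\E_h\exp\left(-\frac{(a-Y)_+^2}{2\sigma^2\theta}\right).
\label{eq:sandwich}
\end{equation}
As for any random variable, $\Pb_h(H(Y)\le t)\le t$ for $t\in[0,1]$. Together with Jensen's inequality this gives
$$
\ln\Psi(\E_hY)\ge\E_h\ln\Psi(Y)\ge\E_h\ln H(Y)\ge\int_0^1\ln t\,dt=-1 .
$$
Let $\gamma=\Pb_h(Y\ge\E_hY-2\sigma\sqrt\theta)$. Taking $a=\E_hY$ in \eqref{eq:sandwich}, we get $e^{-1}\le\gamma+(1-\gamma)e^{-2}$, that is, $\gamma\ge1/(e+1)$. Hence $\Pb_h(U)\ge1/(e+1)-(2/e)^{64}\ge1/4$. \qed
\end{proof}

\begin{lemma}
\label{L:cut}
Let $h,h'$ be $\nu$-strongly convex, $h^+=\max\{h,h'\}$, $c=c(h)$, and $s\ge 64$. If
$$
J:=\min_{x\in Q}\left\{h'(x)+\frac s2\|x-c\|_C^2\right\}\ge\uh+11s\theta,
$$
then $\ln Z(h^+)\le\ln Z(h)-1/5$.
\end{lemma}
\begin{proof}
The function $\frac s2\|\cdot-c\|_C^2$ is finite everywhere. By Fenchel duality there is $p\in E^*$, of norm $\sigma$ in the norm dual to $\|\cdot\|_C$, such that
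\begin{equation}
h'(x)\ge J+\frac{\sigma^2}{2s}+\la p,x-c\ra\qquad\forall x\in Q.
\label{eq:fenchel}
\end{equation}
Let $U$ be the set from Lemma \ref{L:gibbs} for this $p$. We claim that $V_{h^+}\ge V_h+2\theta$ on $U$. Suppose that this fails at $u\in U$, and put $x^+=x_{h^+}(u)$. Since $h^+\ge h$, inequality \eqref{eq:growth} gives $\|x^+-x_h(u)\|_C\le2\sqrt\theta$. Thus $\la p,x^+-c\ra\ge-4\sigma\sqrt\theta$, and by \eqref{eq:fenchel}
$$
\uh+(2s+2)\theta>V_{h^+}(u)\ge h'(x^+)\ge J+\frac{\sigma^2}{2s}-4\sigma\sqrt\theta\ge J-8s\theta .
$$
This contradicts the assumption on $J$ and proves the claim. Since $V_{h^+}\ge V_h$ everywhere, $Z(h^+)/Z(h)\le\frac34+\frac14e^{-2}\le e^{-1/5}$. \qed
\end{proof}

\begin{lemma}
\label{L:halve}
Algorithm \ref{alg:halve} almost surely returns a pair in $Q\times\Lambda$ whose gap $\Gamma_\mu$ is at most $\Gamma/2$. It makes at most $736s$ products in expectation.
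\end{lemma}
\begin{proof}
Assume $\Gamma>0$. By the optimality condition for a maximum of finitely many functions, there are convex weights $\alpha_i$ with $\uh_t=\min_Q(f+\sum_{i=0}^t\alpha_i\ell_{\lambda_i})$. Since $\ell_\lambda$ is concave in $\lambda$, we get $D_\mu(\sum_i\alpha_i\lambda_i)\ge\uh_t$. So any returned pair has gap at most $\Gamma/2$.

One pass of the outer loop, together with the products $Ay$ and $A^T\eta$, costs at most $s+366s+2\le368s$ products. In each pass, independently, \eqref{eq:ev1} and \eqref{eq:ev2} both hold with probability at least $1/2$. It remains to show that such a pass returns.

Suppose that it does not, and let $T=122s$. Then $P_\mu(y_t)-\uh_t>\Gamma/2$ for $0\le t\le T$. The sequence $P_\mu(y_t)$ is nonincreasing, $\uh_t$ is nondecreasing, and $P_\mu(y_0)-\uh_0=\Gamma$. Hence
\begin{equation}
P_\mu(y_0)-P_\mu(y_T)<\Gamma/2,\qquad \uh_T-\uh_0<\Gamma/2 .
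\label{eq:stall}
\end{equation}
Let $J_t$ be the optimal value of the problem defining $z_t$. We have $y'_t-q_t=(z_t-c_t)/s$, and \eqref{eq:ev1} reads $\|Ax\|_2^2\le\mu s^2\|x\|_C^2$. By \eqref{eq:smooth} and convexity,
$$
P_\mu(y_t)\le(f+\ell_{\lambda_t})(y'_t)+\frac12\|z_t-c_t\|_C^2\le\left(1-\frac1s\right)P_\mu(y_{t-1})+\frac{J_t}{s}.
$$
If $J_t<\uh_{t-1}+\Gamma/4$, then $P_\mu$ decreases at step $t$ by more than $\Gamma/(4s)$. By \eqref{eq:stall} there are fewer than $2s$ such steps. At each remaining step $J_t\ge\uh_{t-1}+11s\theta$, and $\ln Z$ decreases by at least $1/5$ by Lemma \ref{L:cut}. The value $Z(h_t)$ never increases, and Lemma \ref{L:gibbs}(i), \eqref{eq:ev2} and \eqref{eq:stall} give
$$
\ln Z(h_0)-\ln Z(h_T)\le\frac{\uh_T-\uh_0}{\theta}+\frac{w(C)^2}{2\nu}<22s+2s .
$$
So there are fewer than $120s$ remaining steps. Thus $T<122s$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem \ref{Th:main}]
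Write $\rho=\|r(\hat x)\|_2$ and $\mu=16W^2/(\nu s^3)$. We prove by induction that at the end of stage $s$
\begin{equation}
\Gamma_\mu(\hat x,\eta)=f(\hat x)+\vp(\eta)+\frac{\rho^2}{2\mu}+\frac\mu2\|\eta\|_2^2\le\frac32\mu R^2 .
\label{eq:inv}
\end{equation}
Note first that \eqref{eq:inv} and \eqref{eq:chain} imply $\rho^2/(2\mu)-R\rho\le\frac32\mu R^2$. Hence $\rho\le3\mu R$ and
$$
-3\mu R^2\le f(\hat x)-Opt\le f(\hat x)+\vp(\eta)\le\tfrac32\mu R^2,
$$
which gives \eqref{eq:main}.

For $s=64$ we have $W^2/\nu=2^{14}\mu$. Since $r(x(\lambda^*))=0$,
$$
\|r(x(0))\|_2\le\|\nabla\vp(0)-\nabla\vp(\lambda^*)\|_2\le\|A\|^2R/\nu\le2^{14}\mu R .
$$
Also $f(x(0))+\vp(0)=0$. So the initial gap is at most $2^{27}\mu R^2$, and $27$ halvings give \eqref{eq:inv}.

Now let \eqref{eq:inv} hold at stage $s$. The next stage uses $\mu'=\mu/8$ and starts with
$$
\Gamma_{\mu'}(\hat x,\eta)\le\Gamma_\mu(\hat x,\eta)+\frac{7\rho^2}{2\mu}\le33\mu R^2=264\mu'R^2 .
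$$
Eight halvings bring this below $\frac32\mu'R^2$, which completes the induction.

The stopping test uses only stored products. By Lemma \ref{L:halve}, the expected number of products up to the end of stage $s$ is at most $736(8\cdot2s+19\cdot64)\le26000\,s$. The remaining statements follow from \eqref{eq:main}. \qed
\end{proof}

\subsection{Equality Constraints}
Let all constraints be equalities, so that $\Lambda=\R^m$. The function
$$
\cL(x,\lambda)=f(x)+\la\lambda,Ax-b\ra+\frac12\|S(Ax-b)\|_2^2
$$
is $1$-strongly convex in $x$ in the norm $\|\cdot\|_C$. Algorithm \ref{alg:eq} applies to it an accelerated dual method in the extrapolated form of \cite{LZ}. In the spirit of gradient sliding \cite{Lan16}, it minimizes $\cL(\cdot,\lambda_k)$ only approximately, by a fixed number of warm-started FGM steps on
$$
\Phi_k(v)=\vp(\lambda_k+S^Tv)+\frac12\|v\|_2^2,\qquad v\in\R^s .
$$
We have $\nabla\Phi_k(v)=v+Sb-Cx(\lambda_k+S^Tv)$, and $x(\lambda_k+S^Tv)$ depends only on $A^T\lambda_k+C^Tv$. So the inner steps need no products once $A^T\lambda_k$ is known. We assume $s\ge W^2/(\nu L)$, which is the range in which the cubic rate is the better one.

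\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{An integer $s\ge\max\{64,W^2/(\nu L)\}$.}
Draw the sketch \eqref{eq:sketch}. Set $\beta=\frac{\nu s}{256W^2}$, $K=\frac{10s\nu L}{W^2}$, $T=\lceil\sqrt{96K}\rceil$.\;
Set $t_k=\frac{k(k+1)}2$, $\alpha_i=\frac{i+1}2$, $\lambda_0=r_0=d_0=0\in\R^m$, $v_0=0\in\R^s$.\;
\For{$k=1,\dots,s$}{
$\zeta_k=\beta(d_{k-1}+kr_{k-1})$, \quad $\lambda_k=(t_{k-1}\lambda_{k-1}+k\zeta_k)/t_k$, \quad $u_0=v_{k-1}$.\;
\For{$i=0,\dots,T-1$}{
$u'_i=u_i-\frac1K\nabla\Phi_k(u_i)$, \quad
$u_{i+1}=\frac{i+1}{i+3}u'_i+\frac2{i+3}\big(u_0-\frac1K\sum_{j=0}^i\alpha_j\nabla\Phi_k(u_j)\big)$.\;
}
$\omega_k=u'_{T-1}$, \quad $x_k=\frac4{T(T+1)}\sum_{i=0}^{T-1}\alpha_i\,x(\lambda_k+S^Tu_i)$.\;
$r_k=Ax_k-b$, \quad $v_k=Sr_k$, \quad $d_k=d_{k-1}+kr_k$.\;
}
\KwOut{$\hat x=\frac1{t_s}\sum_{k=1}^skx_k$ and $\eta=\lambda_s+S^T\omega_s$.}
\caption{Sketched Fast Primal-Dual Gradient Method}
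\label{alg:eq}
\end{algorithm}

\begin{theorem}
\label{Th:eq}
Let the assumptions of Subsection \ref{S:assum} hold, let there be no inequality constraints, and put $\kappa=1024W^2/(\nu s^3)$. With probability at least $1-2e^{-s/32}$, the output of Algorithm \ref{alg:eq} satisfies
$$
\|A\hat x-b\|_2\le\kappa R,\qquad -\kappa R^2\le f(\hat x)-Opt\le f(\hat x)+\vp(\eta)\le0 .
$$
The algorithm makes at most $3s$ products and solves the problem in \eqref{eq:inner} at most $1024\sqrt{L/\kappa}$ times.
\end{theorem}
\begin{proof}
The products are the $s$ rows of $C$ and the vectors $A^T\lambda_k$, $Ax_k$. The number of subproblems is $sT\le32s\sqrt{s\nu L}/W=1024\sqrt{L/\kappa}$.

Assume \eqref{eq:ev1} and \eqref{eq:ev3}. Since $W^2\le s\nu L$, the gradient of $\Phi_k$ is Lipschitz with constant $1+\|C\|^2/\nu\le1+9s\nu L/W^2\le K$. The basic FGM inequality \cite{Nes} states that, for all $v\in\R^s$,
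$$
\frac{T(T+1)}4\Phi_k(\omega_k)\le\sum_{i=0}^{T-1}\alpha_i\big(\Phi_k(u_i)+\la\nabla\Phi_k(u_i),v-u_i\ra\big)+\frac K2\|v-v_{k-1}\|_2^2 .
$$
With $x=x(\lambda_k+S^Tu_i)$, the $i$-th bracket is at most $-f(x)-\la\lambda_k+S^Tv,Ax-b\ra+\frac12\|v\|_2^2$. We average these bounds using the convexity of $f$, as in \cite{CDG}, and take $v=v_k$. Writing $U_k=\cL(x_k,\lambda_k)$, we obtain
\begin{equation}
\xi_k:=U_k+\Phi_k(\omega_k)\le\frac{2K}{T^2}\|v_k-v_{k-1}\|_2^2\le\frac{\|v_k-v_{k-1}\|_2^2}{48}.
\label{eq:xi}
\end{equation}
Put $\Delta_k=\|x_k-x_{k-1}\|_C$ for $k\ge2$. Then \eqref{eq:xi} gives $\xi_1\le\|v_1\|_2^2/48$ and $\xi_k\le\Delta_k^2/48$ for $k\ge2$.

The inequality $\frac12\|z\|_2^2\ge\la\omega_k,z\ra-\frac12\|\omega_k\|_2^2$ shows that $\cL(x,\lambda_k)\ge-\Phi_k(\omega_k)=U_k-\xi_k$ for all $x\in Q$. In particular $\xi_k\ge0$. We apply this bound with index $k-1$ at the midpoint of $x_{k-1}$ and $x_k$. Strong convexity gives
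$$
\cL(x_k,\lambda_{k-1})\ge U_{k-1}-2\xi_{k-1}+\Delta_k^2/4,\qquad k\ge2 .
$$
Since $\cL$ is affine in $\lambda$, we have $t_kU_k=t_{k-1}\cL(x_k,\lambda_{k-1})+k\cL(x_k,\zeta_k)$. Summing over $k$ and using $\vp(\eta)\le\Phi_s(\omega_s)$, we get
\begin{align}
-t_s\vp(\eta)&\ge t_s(U_s-\xi_s)\ge\sum_{k=1}^sk\cL(x_k,\zeta_k)+\sum_{k=2}^s\frac{t_{k-1}}4\Delta_k^2-2\sum_{k=1}^st_k\xi_k\notag\\
&\ge t_sf(\hat x)+\sum_{k=1}^sk\la\zeta_k,r_k\ra+\frac1{32}\sum_{k=2}^sk^2\Delta_k^2 .
\label{eq:sum}
\end{align}
In the last step, $2\xi_1$ is absorbed by the term $\frac12\|v_1\|_2^2$ of $\cL(x_1,\zeta_1)$, and we use $t_{k-1}/4-t_k/24=k(5k-7)/48\ge k^2/32$ for $k\ge2$.

Next, $\zeta_1=0$, $d_1=r_1$, and for $k\ge2$
$$
\frac{2k}\beta\la\zeta_k,r_k\ra=\|d_k\|_2^2-\|d_{k-1}\|_2^2+k^2\|r_{k-1}\|_2^2-k^2\|r_k-r_{k-1}\|_2^2 .
$$
By \eqref{eq:ev1}, $\frac\beta2\|r_k-r_{k-1}\|_2^2\le\Delta_k^2/32$. In the sum over $k$, the term $4\|r_1\|_2^2$ compensates $-\|d_1\|_2^2$. Hence the two sums in \eqref{eq:sum} add up to at least $\frac\beta2\|d_s\|_2^2$. Since $d_s=t_s(A\hat x-b)$, we conclude with the help of \eqref{eq:chain} that
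$$
-R\|A\hat x-b\|_2\le f(\hat x)-Opt\le f(\hat x)+\vp(\eta)\le-\frac{\beta t_s}2\|A\hat x-b\|_2^2 .
$$
Therefore $\|A\hat x-b\|_2\le2R/(\beta t_s)\le\kappa R$, and the theorem follows. \qed
\end{proof}

With $\kappa$ of order $1/\Theta$, the two counts in Theorem \ref{Th:eq} are \eqref{eq:new} and \eqref{eq:old}. For ELP with a dense $m\times n$ matrix and $s\le n$, Algorithm \ref{alg:eq} performs $O(mns+ns\sqrt{L\Theta})$ operations, where $s=O(\ln n+(L\Theta\ln n)^{1/3})$. The corresponding bound for the method of \cite{CDG} is $O(mn\sqrt{L\Theta})$.

\section{Lower Bounds}
We now allow any randomized method that knows $f$, $Q$, $b$ and all parameters, makes at most $N$ adaptive products, and outputs $\hat x\in Q$. Arguments based on the unobserved part of a Haar matrix appear in \cite{DEM,Sha}. Ours uses only the fact that the sign of the determinant stays hidden.

\begin{theorem}
\label{Th:low}
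There is an absolute constant $c_0>0$ with the following property. For every $N\ge1$ and every such method, each class below contains an instance with equality constraints, $\dim E=O(N)$ and $\|\lambda^*\|_2\le R$ on which, with probability at least $1/3$,
$$
\|A\hat x-b\|_2\ge c_0\kappa R\qquad\text{and}\qquad|f(\hat x)-Opt|\ge c_0\kappa R^2 .
$$

(a) Euclidean problems with $Q=E$, $f(x)=\frac\nu2\|x\|_2^2$, $\|A\|^2\le\nu L$ and $w(A)\le W$, for arbitrary $\nu,L,W,R>0$. Here $\kappa=\min\{L/N^2,\,W^2/(\nu N^3)\}$.

(b) ELP problems with $\|A\|\le2$, for arbitrary $0<R\le N$. Here $\kappa=1/N^3$.
\end{theorem}
\begin{proof}
Let $d$ be the odd one of $N+4$, $N+5$. Put $\delta=10^{-6}$ and $\tau=\delta/d$. Draw $\Omega$ from the Haar measure on the orthogonal group of $\R^d$ and set $M=I-(1-\tau)\Omega$. The singular values of $M$ lie in $[\tau,2]$.

\emph{The determinant is hidden.} A product with $M$ or $M^T$ reveals one relation $\Omega u=v$. By induction and invariance of the Haar measure, given the random seed and the answers, $\Omega$ is uniform among the orthogonal matrices that satisfy the revealed relations. After $N+1<d$ products, this set is preserved by right multiplication by a reflection that fixes all the vectors $u$. Hence any guess of $\det\Omega$ based on $N+1$ products is wrong with probability $1/2$.

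\emph{The determinant governs the size of the solution.} Let $X=\|M^{-1}e_1\|_2$, where $e_1$ is the first coordinate vector. Given $\det\Omega=1$, the eigenvalues of $\Omega$ are $1$ and pairs $e^{\pm i\vartheta}$. The angles $\vartheta\in[0,\pi]$ have intensity
$\frac2\pi\sum_{j=0}^{(d-3)/2}\sin^2((j+\frac12)\vartheta)\le d/\pi$ \cite[Chapter 3]{Mec}. Given $\det\Omega=-1$, the same holds for $-\Omega$. Both laws are invariant under orthogonal conjugation, so under each of them $\E X^2=\frac1d\E\|M^{-1}\|_F^2$. Since
$$
\int_0^\pi\frac{d\vartheta}{|1\pm(1-\tau)e^{i\vartheta}|^2}=\frac\pi{1-(1-\tau)^2}\le\frac\pi\tau,
$$
we obtain
$$
\E[X^2\mid\det\Omega=-1]\le\frac1d+\frac2\tau\le\frac{3d}\delta,\qquad
\E[X^2\mid\det\Omega=1]\le\frac1{d\tau^2}+\frac2\tau\le\frac{3d}{\delta^2}.
$$
If $\det\Omega=1$, then $X\ge|\la z,e_1\ra|/\tau$, where the fixed unit vector $z$ of $\Omega$ is uniform on the sphere up to sign. The density of $\la z,e_1\ra$ is at most $\sqrt{d/(2\pi)}$, so $\Pb(|\la z,e_1\ra|<1/(12\sqrt d))\le1/12$. Put $B=6\sqrt d/\delta$. By these bounds and Markov's inequality, with probability at least $5/6$,
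\begin{equation}
X\le B/1000\ \text{ if }\det\Omega=-1,\qquad B/72\le X\le B\ \text{ if }\det\Omega=1 .
\label{eq:good}
\end{equation}

\emph{The instances.} In both classes the constraint is $aMy=a(D/B)e_1$, where $y$ is a linear image of $x$ and $D=a\tau R/(2\sigma)$. The parameters $a,\sigma>0$ are chosen below. Let $F(y)$ be the least value of $f$ for a given $y$. We will check that
\begin{equation}
\frac\sigma4\|y\|_2^2\le F(y)\le\sigma\|y\|_2^2,\qquad\|\nabla F(y)\|_2\le2\sigma\|y\|_2\qquad\text{for }\|y\|_2\le D .
\label{eq:F}
\end{equation}
In (a), take $y=x$, $\sigma=\nu$ and $4a^2=\min\{\nu L,W^2/d\}$. Then \eqref{eq:F} is clear, $\|A\|^2\le4a^2\le\nu L$, and $w(A)^2\le4a^2d\le W^2$.

In (b), take $x=(x^+,x^-)$ in the simplex of $\R^{2d}$, $f(x)=\sum_ix_i\ln(2dx_i)$, $y=x^+-x^-$, $a=1$ and $\sigma=d$. Then $\|A\|\le2$ and $D\le1/d$. The conjugate of $F$ is $F^*(p)=\ln(\frac1d\sum_i\cosh p_i)$. If $\|y\|_2\le1/d$, then $\|y\|_1\le1/2$, and $p=\nabla F(y)$ satisfies $\sinh p_i=\chi y_i$ with $\chi=\sum_j\cosh p_j$. From $\chi\le d+\chi\|y\|_1$ we get $\chi\le2d$, and so $|p_i|\le2d|y_i|$. Since $F(0)=0$, this gives both upper bounds in \eqref{eq:F}. The lower bound follows from $F(y)\ge d\|y\|_2^2-F^*(dy)$ and $\cosh t\le1+\frac34t^2$ for $|t|\le1$.

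In both classes the only feasible value of $y$ is $y^*=(D/B)M^{-1}e_1$, and $Opt=F(y^*)$. On the event \eqref{eq:good} we have $\|y^*\|_2\le D$. The dual solution $\lambda^*=-(aM^T)^{-1}\nabla F(y^*)$ then has norm at most $2\sigma D/(a\tau)=R$, so the instance is admissible. On the same event,
\begin{align*}
&\|y^*\|_2\le D/1000,&&Opt\le10^{-6}\sigma D^2&&\text{if }\det\Omega=-1,\\
&\|y^*\|_2\ge D/72,&&Opt\ge4\cdot10^{-5}\sigma D^2&&\text{if }\det\Omega=1.
\end{align*}

\emph{The reduction.} Run the method and compute $A\hat x$ with one more product. If $\|A\hat x-b\|_2\le a\tau D/200$, then the image $\hat y$ of $\hat x$ satisfies $\|\hat y-y^*\|_2\le D/200$. In this case guess $\det\Omega=1$ exactly when $\|\hat y\|_2>0.007D$. Otherwise guess $\det\Omega=1$ exactly when $f(\hat x)>2\cdot10^{-5}\sigma D^2$. On the event \eqref{eq:good}, the guess is correct unless both
$$
\|A\hat x-b\|_2>\frac{a\tau D}{200}=\frac{a^2\tau^2R}{400\sigma}\qquad\text{and}\qquad
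|f(\hat x)-Opt|>10^{-5}\sigma D^2=\frac{a^2\tau^2R^2}{4\cdot10^5\sigma}.
$$
So these two inequalities and \eqref{eq:good} hold together with probability at least $1/2-1/6=1/3$. By averaging, they hold with probability at least $1/3$ for some fixed $\Omega$ that satisfies \eqref{eq:good}. Since $d\le6N$, in both classes $a^2\tau^2/\sigma$ is at least an absolute constant times $\kappa$. \qed
\end{proof}

\section*{Conclusion}
For Problem $(P_1)$ in an arbitrary norm, $N$ matrix-vector products suffice for infeasibility of order $\kappa R$ and objective error of order $\kappa R^2$, where $\kappa=\min\{L/N^2,\,W^2/(\nu N^3)\}$. The first term is the bound of \cite{CDG}. The second comes from Theorem \ref{Th:main}; by Markov's inequality it also holds with any fixed probability below one under a hard budget of products. Theorem \ref{Th:low} shows that this is the optimal order in terms of $\nu$, $L$, $W$ and $R$. For equality constraints, the gain comes with no increase in the order of the number of Lagrangian subproblems. We leave open whether this is also possible with inequalities, and whether the cubic rate can be attained deterministically in every norm.

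\end{document}
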